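\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\N}{\set{N}}
\newcommand{\G}{\set{G}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\val}{val}

\title{Mission half possible:\\ Secure unicast with one known wiretapped link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an acyclic network of unit capacity links with one source and one sink, in which every node may generate private randomness. A single link is wiretapped, and all nodes know which one. We ask how much rate the tap costs, that is, how far the secrecy capacity lies below the min-cut. We show that this loss is either $1$ or at most $1/2$, and that max-flow computations tell the two cases apart. Every rational number in $[0,1/2]$ occurs as a loss, and it is undecidable whether the loss is zero. Linear codes and the linear programming bound can both be wrong by almost the whole of this interval. For every $\eta>0$ there is a network with no loss on which linear codes lose more than $1/2-\eta$, and a network with loss above $1/2-\eta$ on which the linear programming bound equals the min-cut.
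\end{abstract}

\section{Introduction}

The capacity of a network carrying one message is its min-cut \cite{ACLY}. The answer remains simple if the links have equal capacities, an eavesdropper may tap any $z$ of them, and only the source generates keys \cite{CY}. Chan and Grant \cite{CG08} showed that secrecy can nevertheless make a single source problem as hard as general network coding (see also \cite{CG12}). They simulate the sessions of a multicast problem by secret keys, using several copies of a gadget that contains a tapped link. The capacity region of the resulting secure multicast problem involves $\bar\Gamma^*$, the cone of almost entropic functions.

Later hardness results for one sink exploit the eavesdropper's choice of links. Cui, Ho and Kliewer \cite{CHK} proved NP-hardness for nonuniform wiretap sets. Huang, Ho, Langberg and Kliewer \cite{HHLK13} reduced multiple unicast to secure unicast with equal capacities, where any one link may be tapped and all nodes may generate keys. With only one key generating node and any $z$ links tapped, the rate is characterized in \cite{CLE}. A tap at a known location looks like the easy case. One can leave the link idle \cite{CHK}, and this is optimal if keys come only from the source. Keys from other nodes can do better \cite{HHLK14}. For example, a node with links to both the source and the sink can hand them a one-time pad.

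In this paper we study the smallest problem of this kind, which has one source, one sink and one tapped link at a known location. If all links have unit capacity, the tap costs between zero and one unit of rate. We show that if the tapped link is of any use, then a linear code recovers at least half of its capacity. How much of the other half can be recovered depends on $\bar\Gamma^*$. From a rational polymatroid $h$ we construct a sequence of networks whose losses are all zero if $h$ is almost entropic, and are positive and tend to $1/2$ if it is not. Together with a theorem of Yashfe \cite{Yashfe}, this makes it undecidable whether the tap costs anything. Thus hardness requires neither several sinks, nor uncertainty about the eavesdropper, nor more than one unit of tapped capacity.

Section \ref{sec:background} fixes the model. Section \ref{sec:half} gives a max-flow upper bound and a linear code that achieves half of the gain which this bound allows. Section \ref{sec:circuits} encodes membership in $\bar\Gamma^*$ by a circuit, in a form that can be amplified. Section \ref{sec:unicast} converts circuits into secure unicast networks, and Section \ref{sec:implications} draws the consequences.

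\section{Background}\label{sec:background}

A \emph{network} $\G$ is a finite directed acyclic multigraph with link capacities $\omega_e\ge0$, a source $s$, a sink $t\neq s$ and one tapped link $b=(p,q)$. It is a \emph{unit network} if $\omega_e=1$ for every link, including $b$. Logarithms are binary, and a set used as a subscript denotes the corresponding tuple of variables.

\begin{definition}[Network code]
In a code of length $n$, the source holds a uniform message $X$ and each node $u$ holds private randomness $\Omega_u$. These variables have finite ranges and are mutually independent. The message $W_e$ on a link leaving $u$ takes at most $2^{n\omega_e}$ values. It is a function of the messages entering $u$, of $\Omega_u$, and of $X$ if $u=s$. The sink estimates $X$ from its incoming messages and $\Omega_t$. The code is \emph{linear} if $X$ and the $\Omega_u$ are uniform vectors over a finite field and all link functions are linear.
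\end{definition}

\begin{definition}[Secrecy capacity]
A rate $R$ is \emph{achievable} if there are codes of lengths $n\to\infty$ with $H(X)\ge nR-o(n)$, vanishing error probability and $I(X;W_b)=o(n)$. The \emph{secrecy capacity} $C$ is the largest achievable rate. Restricting to linear codes, over arbitrary finite fields, defines $C_\lin$.
\end{definition}

All the codes we construct have zero error and satisfy $I(X;W_b)=0$. Our results therefore also hold if these stricter conditions are imposed on every code in the sequence.

A \emph{cut} is a set $\set T$ of nodes with $t\in\set T$ and $s\notin\set T$. Let $\omega(\set T)$ be the total capacity of the links entering $\set T$, and let $\omega_0(\set T)$ be the same sum with $b$ omitted. Put
\[
\mu=\min_{\set T}\omega(\set T),\qquad \mu_0=\min_{\set T}\omega_0(\set T).
\]
Routing around $b$ and the min-cut bound give $\mu_0\le C\le\mu\le\mu_0+\omega_b$. We call $\Delta=\mu-C$ the \emph{loss}.

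A \emph{polymatroid} on $\N=\{1,\dots,N\}$ is a monotone submodular function $h:2^\N\to\mathbb R$ with $h(\emptyset)=0$. It is \emph{almost entropic} if it is a limit of functions $\alpha\mapsto H(V_\alpha)$, where $V_1,\dots,V_N$ have finite ranges. The almost entropic functions form a closed convex cone $\bar\Gamma^*_N$ \cite{Yeung}. If the $V_i$ are linear functions of a uniform vector over a finite field, they obey Ingleton's inequality \cite{Ingleton},
\begin{equation}\label{eq:ingleton}
I(V_1;V_2)\le I(V_1;V_2|V_3)+I(V_1;V_2|V_4)+I(V_3;V_4).
\end{equation}

\section{Half of the Tapped Link}\label{sec:half}

The tapped link can add to the secret flow across a cut only if randomness reaches it from the sink side. This is the observation behind the reverse edge bounds of \cite{HHLK14}. We need a form of it that can be computed as a flow.

For a cut $\set T$, let $\kappa(\set T)$ be the least capacity of a set of links meeting every directed path from $\set T$ to $p$. Take $\kappa(\set T)=\infty$ if $p\in\set T$. Define
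\[
\nu=\min_{\set T}\bigl(\omega_0(\set T)+\kappa(\set T)\bigr),\qquad U=\min(\mu,\nu).
\]

\begin{theorem}\label{thm:half}
For a network with integer capacities,
\[
\frac{\mu_0+U}{2}\le C_\lin\le C\le U,
\]
and $U$ can be found by two max-flow computations.
\end{theorem}

\begin{proof}
We first show that $C\le\nu$. Fix a cut $\set T$ with $p\notin\set T$ and a set $\set F$ of links attaining $\kappa(\set T)$. The sink's estimate is determined by $\Omega_{\set T}$ and the messages entering $\set T$. By Fano's inequality,
\[
H(X)\le n\omega_0(\set T)+I(X;W_b|\Omega_{\set T})+o(n).
\]
Since $W_b$ is a function of $(X,\Omega_{\set T^c},W_{\set F})$,
\begin{align*}
I(X;W_b|\Omega_{\set T})&\le I(X;W_b)+I(\Omega_{\set T};W_b|X)\\
&\le o(n)+I(\Omega_{\set T};W_{\set F}|X,\Omega_{\set T^c})\le o(n)+n\kappa(\set T).
\end{align*}
This proves the upper bound.

Next form an auxiliary graph. Take $\G-b$ and a copy of $\G$ with all links reversed, whose nodes are written $u'$. Add a link of infinite capacity from each $u'$ to $u$, and links of infinite capacity from a new node $\sigma$ to $s$ and to $p'$. The sink side of a finite $\sigma$--$t$ cut consists of a cut $\set T$ of $\G$ and the copy of a set $\set A\supseteq\set T$ with $p\notin\set A$. Its capacity is $\omega_0(\set T)$ plus the capacity leaving $\set A$ in $\G$. Minimizing over $\set A$ and $\set T$ shows that the max-flow from $\sigma$ to $t$ is $\nu$.

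Let $r=U-\mu_0$, so that $0\le r\le\omega_b$. Start with an integer flow of value $\mu_0$ through the link $(\sigma,s)$, and augment it by $r$ units. Augmentation does not reduce the flow on this link, and that flow cannot exceed $\mu_0$. Hence exactly $r$ units use $(\sigma,p')$. Split all links of $\G$ into unit links and decompose the flow into paths. We obtain nodes $v_1,\dots,v_r$, not necessarily distinct, and
\begin{itemize}
\item[(i)] $r$ link-disjoint paths in $\G$ to $p$, one from each $v_i$;
\item[(ii)] $r+\mu_0$ link-disjoint paths in $\G-b$ to $t$, one from each $v_i$ and $\mu_0$ from $s$.
\end{itemize}
Keep only $r$ unit links of $b$. Every cut still has capacity at least $\min(\mu,\mu_0+r)=U$, so there are also
\begin{itemize}
\item[(iii)] $U$ link-disjoint paths from $s$ to $t$.
\end{itemize}

The code has two rounds. In the first, the source injects $U$ message symbols and each $v_i$ injects one uniform key symbol. All nodes send linear combinations of their inputs, and the sink forms $U$ combinations. Regard the coefficients as indeterminates, as in \cite{KM}. Routing along (i) shows that the $r\times r$ matrix from the keys to $b$ has a determinant which is a nonzero polynomial over $\mathbb F_2$. Routing along (iii) shows the same for the $U\times U$ matrix from the message to the sink. Over a large enough field $\mathbb F_{2^\ell}$, one choice of coefficients makes both matrices invertible. Then $W_b$ is uniform for each value of the message, and the sink can decode once it knows the keys.

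In the second round $b$ is idle, and the paths (ii) carry the keys and $\mu_0$ new message symbols. The two rounds deliver $U+\mu_0$ symbols in total.
\end{proof}

In a unit network, $\mu_0\le U\le\mu\le\mu_0+1$ and all these numbers are integers. This leaves a gap in the possible losses.

\begin{corollary}\label{cor:gap}
In a unit network, $\Delta=1$ if $U<\mu$. Otherwise $\Delta\le\mu-C_\lin\le1/2$.
\end{corollary}

\section{Circuits}\label{sec:circuits}

The networks of the next section force a key to pass a series of tests. We first describe the tests without reference to a network.

\begin{definition}[Circuit]
A \emph{circuit} $F$ is a finite directed acyclic graph on $|F|$ gates, one of which is the output $o$. A gate $a$ without predecessors is an \emph{input} and has a weight $w_a\in[0,1]$. Every other gate is either a \emph{join}, with any positive number of predecessors, or a \emph{meet}, with a first predecessor $a'$ and a second predecessor $a''$.
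\end{definition}

\begin{definition}[Value]
For real $n\ge0$, an \emph{$n$-table} for $F$ is a nonempty finite set of rows $(z_a)_{a\in F}$ with the following properties.
\begin{itemize}
\item At an input, $z_a$ takes at most $2^{nw_a}$ values.
\item At a join, $z_a$ is a function of the entries of all its predecessors.
\item At a meet, $z_a$ is a function of $z_{a'}$ alone, and also of $z_{a''}$ alone.
\end{itemize}
The \emph{size} of the table is the number of values of $z_o$. The \emph{value} $\val(F)$ is the supremum of $n^{-1}\log(\text{size})$ over all $n>0$ and all $n$-tables. Restricting to tables that are vector spaces over a finite field, with each $z_a$ a linear map, defines $\val_\lin(F)$.
\end{definition}

The product of an $n$-table and an $n'$-table is an $(n+n')$-table, and an $n$-table remains a table when $n$ is increased. Hence there are $n$-tables of size $2^{n\val(F)-o(n)}$ as $n\to\infty$.

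Random variables that nearly satisfy the constraints yield tables that satisfy them exactly. The argument is a quantitative form of the one used for colocated sources in \cite{CG12}, which builds on \cite{ChanYeung}.

\begin{lemma}\label{lem:robust}
Let $n>0$ and $\epsilon\ge0$. Suppose that $Q$ and $Z_a$, $a\in F$, have finite ranges and satisfy
\begin{align*}
&H(Z_a|Q)\le nw_a+\epsilon &&\text{at each input,}\\
&H(Z_a|Z_{\mathrm{pred}(a)},Q)=0 &&\text{at each join,}\\
&H(Z_a|Z_{a'},Q)=0,\quad H(Z_a|Z_{a''},Q)\le\epsilon &&\text{at each meet.}
\end{align*}
Then $H(Z_o|Q)\le n\val(F)+|F|\epsilon$. If all the variables are linear functions of a uniform vector over a finite field, then $\val$ may be replaced by $\val_\lin$.
\end{lemma}

\begin{proof}
For $k\to\infty$, choose joint types of length $k$ that converge to the distribution of $(Q,Z_F)$ and have the same support. Fix a $Q$-sequence of the corresponding marginal type. Take as rows all tuples of sequences $(z_a)$ that have the chosen joint type with it. The exact dependencies hold in these rows. By type counting, $z_a$ takes $2^{kH(Z_a|Q)+o(k)}$ values. At a meet, at most $2^{k\epsilon+o(k)}$ values of $z_a$ occur with any given $z_{a''}$.

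Give each row one label for every input and one for every meet. At an input, partition the values of $z_a$ into as few blocks of at most $2^{knw_a}$ values as possible, and use the block as the label. At a meet, use the position of $z_a$ in a list of the values that occur with $z_{a''}$. Each label takes at most $2^{k\epsilon+o(k)}$ values. Some class of rows with identical labels therefore contains at least
\[
2^{k(H(Z_o|Q)-|F|\epsilon)-o(k)}
\]
values of $z_o$. This class is a $kn$-table, which proves the first claim.

In the linear case, take as rows the $k$-tuples of outcomes with $Q=0$, and choose linear labels. At an input, use a linear map of $z_a$ whose kernel is as large as possible subject to having at most $2^{knw_a}$ elements. At a meet, project $z_a$ onto the subspace of values that it takes when $z_{a''}=0$. The same bounds on the numbers of label values hold. The rows whose labels all vanish form a subspace of index at most $2^{k|F|\epsilon+o(k)}$, and hence a linear $kn$-table of the required size.
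\end{proof}

Let $h$ be a polymatroid on $\N$ with $h(\N)=1$. Like the incremental multicast network of \cite{CG08}, the circuit $F_h$ bounds every joint entropy from both sides. For each nonempty $\alpha\subseteq\N$ it has an input $A_\alpha$ of weight $h(\alpha)$ and an input $B_\alpha$ of weight $1-h(\alpha)$. Its other gates are
\[
V_i=\bigwedge_{\alpha\ni i}A_\alpha,\qquad
J_\alpha=B_\alpha\vee\bigvee_{i\in\alpha}V_i,\qquad
o=\bigwedge_{\alpha}J_\alpha .
\]
Here $J_\alpha$ is a single join, and $\bigwedge$ stands for a chain of meets.

\begin{lemma}\label{lem:h}
Let $d$ be the distance from $h$ to $\bar\Gamma^*_N$ in the maximum norm. Then $\val(F_h)\le1-d$, and $\val(F_h)=1$ if $d=0$. If $h$ violates \eqref{eq:ingleton}, then $\val_\lin(F_h)<1$.
\end{lemma}

\begin{proof}
Take an $n$-table of size $2^{n\gamma}$ and draw a random row so that its output is uniform. For a linear table, draw the row uniformly. Denote each entry by the name of its gate. Since $V_\alpha$ is a function of $A_\alpha$, and the output is a function of $(V_\alpha,B_\alpha)$,
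\[
h(\alpha)-(1-\gamma)\le \frac1n H(V_\alpha)\le h(\alpha)
\]
for all nonempty $\alpha$. Thus $d\le1-\gamma$. If linear tables exist with $\gamma\to1$, then $h$ is a limit of functions obeying \eqref{eq:ingleton}, and so obeys it too.

Now let $d=0$ and $\eta>0$. Choose random variables $V_1,\dots,V_N$ whose entropy function is within $\eta$ of $h$. Let $(\mathbf v_1,\dots,\mathbf v_N)$ be uniform on a type class of large length $k$ approximating their distribution. Assign $\mathbf v_\alpha$ to $A_\alpha$. Assign to $B_\alpha$ the position of $\mathbf v_\N$ among the members of the class with the same $\mathbf v_\alpha$. Assign $\mathbf v_i$ to the meets that form $V_i$, and $\mathbf v_\N$ to all remaining gates.

All join and meet conditions hold exactly. For large $k$, each input has entropy at most $k(w_a+3\eta)$ and the output has entropy at least $k(1-2\eta)$. Lemma \ref{lem:robust}, with $Q$ constant, gives $\val(F_h)\ge1-2\eta-3|F_h|\eta$. Let $\eta\to0$.
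\end{proof}

A small deficit in the value can be amplified by substitution. Recursive constructions serve a similar purpose for network coding in \cite{LS,Lovett}. Define $F\circ F'$ by replacing each input $a$ of $F$ with the output of a separate copy of $F'$, whose weights are multiplied by $w_a$.

\begin{lemma}\label{lem:product}
$\val(F\circ F')=\val(F)\val(F')$ and $\val_\lin(F\circ F')\le\val_\lin(F)\val_\lin(F')$.
\end{lemma}

\begin{proof}
An $n$-table for $F\circ F'$ restricts to an $nw_a$-table for $F'$ on the copy at $a$. So $z_a$ takes at most $2^{nw_a\val(F')}$ values, and the restriction to $F$ is an $n\val(F')$-table. This proves the upper bound, and the linear case is identical.

For the lower bound we may assume $\val(F')>0$. Let $0<\gamma<\val(F')$ and let $n$ be large. Take an $n\gamma$-table for $F$ of size $2^{n\gamma\val(F)-o(n)}$. For each input $a$, take an $nw_a$-table for $F'$ of size at least $2^{nw_a\gamma}$. Rename the values of $z_a$ as distinct outputs of that table. Extend each row for $F$ by a row for $F'$ with output $z_a$, for every $a$. The result is an $n$-table for $F\circ F'$ of the same size as the table for $F$.
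\end{proof}

\section{Secure Unicast}\label{sec:unicast}

Fix a circuit $F$ with rational weights and $\val(F)\le1$, and an integer $L\ge1$. Let $M$ be the least positive integer that is at least the total weight of $F$. Form a larger circuit $\hat F$ from $L$ disjoint copies of $F$, with outputs $o_1,\dots,o_L$. Put $\hat o_1=o_1$. For $2\le\ell\le L$, add a meet $\hat o_\ell$ with first predecessor $\hat o_{\ell-1}$ and second predecessor $o_\ell$.

We now define a unit network $\G(F,L)$. A link of capacity $m$ is shorthand for $m$ parallel unit links, and unspecified capacities are $1$. The network has a key node $v$ and links
\[
s\to p\to q\to t,\qquad v\to p,
\]
of which $p\to q$ is tapped. It has a spare subnetwork, with index $0$ and \emph{width} $m_0=1$, consisting of
\[
s\to d_0\to y_0\to t,\qquad d_0\to q,\qquad v\to y_0 .
\]
There is a node $x_a$ for each gate $a$ of $\hat F$, and a link $x_{\hat o_L}\to q$. Each gate also contributes a subnetwork.

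A \emph{join} $a$ has width $m_a=0$. It contributes a link of capacity $M$ to $x_a$ from the node of each predecessor.

A \emph{meet} $a$ has width $m_a=M$. It contributes the following links, all of capacity $M$:
\begin{gather*}
s\to d_a\to f_a\to g_a\to y_a\to t,\\
x_{a'}\to f_a,\qquad x_{a''}\to y_a,\qquad d_a\to x_a,\qquad g_a\to x_a .
\end{gather*}
A value reaches $x_a$ by being added at $f_a$ to part of the message, and it must be removed again at $y_a$. This is a variant of the butterfly test in \cite{CG08}. Related tests are used for two-unicast networks in \cite{KATW,FC}.

An \emph{input} $a$ of weight $c/m$, in lowest terms, has width $m_a=m$. It contributes a link $s\to d_a$ of capacity $m$, a bypass $d_a\to e_a$ of capacity $c$, and unit links
\begin{gather*}
d_a\to f_{a,i}\to g_{a,i}\to y_{a,i}\to t,\qquad e_a\to y_{a,i}\qquad(1\le i\le m),\\
v\to f_{a,1},\qquad g_{a,i}\to f_{a,i+1}\quad(1\le i<m),\qquad g_{a,m}\to x_a .
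\end{gather*}
The path from $v$ to $x_a$ displaces message traffic on $m$ links, and the bypass has room for only $c$ units. In this way unit links imitate a link of capacity $c/m$.

The network is acyclic. Each subnetwork contains $m_a$ link-disjoint paths from $s$ to $t$. These paths and $s\to p\to q\to t$ use all links leaving $s$. Since $b$ is the only link leaving $p$,
\[
\mu_0=\sum_a m_a,\qquad \mu=\mu_0+1,
\]
where the sum includes $a=0$.

\begin{theorem}\label{thm:outer}
The network $\G(F,L)$ satisfies
\[
\mu-C\ge\frac{1-\val(F)}{2+(|F|+1)/L},\qquad
\mu-C_\lin\ge\frac{1-\val_\lin(F)}{2+(|F|+1)/L}.
\]
If $F$ is a single input of weight $w$ and $L=1$, then $\mu-C\ge(1-w)/2$.
\end{theorem}

\begin{proof}
Consider codes achieving the rate $\mu-\delta$. Let $S_a$ be the message on $s\to d_a$, and let $Y_a$ be everything that subnetwork $a$ sends to $t$. Both are empty for a join, and both have entropy at most $nm_a$. Write $S$ and $Y$ for the tuples of all these messages. Let $O$ be the message on $x_{\hat o_L}\to q$ and $D$ the message on $q\to t$. Let $\Omega$ be the randomness of all nodes other than $s$, $p$ and $v$. Put $Q=(S,Y,\Omega)$.

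The variables $Y$ and $O$ are functions of $(S,\Omega_v,\Omega)$, and $D$ is a function of $(W_b,O,S,\Omega)$. The sink decodes from $(Y,D,\Omega)$. The three variables $(X,S)$, $\Omega_v$ and $\Omega$ are mutually independent, and $\Omega$ is independent of $(X,W_b)$.

We begin with a lower bound on $H(O|Q)$. Fano's inequality, $H(D)\le n$ and $I(X;Y|S,\Omega)=0$ give
\begin{equation}\label{eq:decode}
I(S;Y|\Omega)\ge I(X;Y|\Omega)\ge n(\mu_0-\delta)-o(n).
\end{equation}
By secrecy, and because $X$ can be decoded from $(W_b,S,Y,O,\Omega)$,
\begin{align*}
n(\mu_0+1-\delta)&\le H(X|W_b,\Omega)+o(n)\le H(S,Y,O|\Omega)+o(n)\\
&\le n\mu_0+H(Y|S,\Omega)+H(O|Q)+o(n).
\end{align*}
Substituting $H(Y|S,\Omega)=H(Y|\Omega)-I(S;Y|\Omega)$ and using \eqref{eq:decode},
\begin{equation}\label{eq:key}
H(O|Q)\ge n(1-2\delta)+\bigl[n\mu_0-H(Y|\Omega)\bigr]-o(n).
\end{equation}
The term in square brackets is nonnegative.

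Next we select a copy of $F$ in which little message traffic is lost. For a set $\set A$ of subnetworks, define
\[
\phi(\set A)=n\sum_{a\in\set A}m_a-H(Y_{\set A}|\Omega_v,\Omega).
\]
This function is nonnegative and superadditive on disjoint sets, and hence monotone. Moreover,
\[
H(Y|\Omega_v,\Omega)\ge I(S;Y|\Omega_v,\Omega)=I(S;Y,\Omega_v|\Omega)\ge I(S;Y|\Omega).
\]
By \eqref{eq:decode}, the value of $\phi$ on the set of all subnetworks is at most $n\delta+o(n)$. Let $\set A_\ell$ consist of the gates of the $\ell$th copy together with $\hat o_\ell$. These $L$ sets are disjoint, so for some $\ell$,
\begin{equation}\label{eq:eps}
\epsilon\triangleq\phi(\set A_\ell)\le n\delta/L+o(n).
\end{equation}

Let $Z_a$ be the tuple of messages entering $x_a$. We claim that the hypotheses of Lemma \ref{lem:robust} hold at every gate $a\in\set A_\ell$. For a join this is immediate, because $Q$ contains $\Omega$.

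Let $a$ be a meet, and let $W$ be the message on $f_a\to g_a$. Then $W$ is a function of $(Z_{a'},S_a,\Omega)$, and $Z_a$ is a function of $(W,S_a,\Omega)$. Therefore
\begin{equation}\label{eq:first}
H(Z_a|Z_{a'},Q)=0
\end{equation}
at every meet of $\hat F$. Now assume $a\in\set A_\ell$, and let $\set D\subseteq\set A_\ell$ consist of $a''$ and its ancestors in the circuit. Both $Y_{\set D}$ and $Z_{a''}$ are functions of $(S_{\set D},\Omega_v,\Omega)$. In particular,
\[
H(Y_{\set D},Y_a|\Omega_v,\Omega)\le H(S_{\set D})+H(Y_a|S_{\set D},\Omega_v,\Omega).
\]
Since $Y_a$ is a function of $(W,Z_{a''},\Omega)$, it follows that
\begin{align*}
\epsilon\ge\phi(\set D\cup\{a\})&\ge nM-H(Y_a|S_{\set D},\Omega_v,\Omega)\\
&\ge H(W|Z_{a''},\Omega)-H(Y_a|Z_{a''},\Omega)\\
&=H(W|Y_a,Z_{a''},\Omega)\ge H(Z_a|Z_{a''},Q).
\end{align*}

Let $a\in\set A_\ell$ be an input of weight $c/m$. Write $E$ for the message on its bypass, $W_i$ for that on $f_{a,i}\to g_{a,i}$, and $Y_{a,i}$ for that on $y_{a,i}\to t$. Given $(S_a,\Omega)$, the message $E$ is known, $W_i$ determines $W_{i+1}$, and $W_m$ determines $Z_a$. Also, $Y_{a,i}$ is a function of $(W_i,E,\Omega)$. So for each $i$,
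\[
H(Z_a|Q)\le H(W_i|Y_{a,i},E,\Omega)\le n-H(Y_{a,i}|E,\Omega).
\]
Summing over $i$ and using $H(E)\le nc$ gives
\begin{equation}\label{eq:input}
mH(Z_a|Q)\le nm-H(Y_a|E,\Omega)\le nc+\bigl[nm-H(Y_a|\Omega)\bigr].
\end{equation}
The last bracket lies between $0$ and $\phi(\{a\})\le\epsilon$. Hence $H(Z_a|Q)\le nw_a+\epsilon$, and the claim is proved.

By \eqref{eq:first}, $O$ is a function of $(Z_{\hat o_\ell},Q)$. By the claim, $H(Z_{\hat o_\ell}|Z_{o_\ell},Q)\le\epsilon$. Applying Lemma \ref{lem:robust} to the $\ell$th copy,
\[
H(O|Q)\le H(Z_{o_\ell}|Q)+\epsilon\le n\val(F)+(|F|+1)\epsilon .
\]
Combine this with \eqref{eq:key} and \eqref{eq:eps}, divide by $n$ and let $n\to\infty$. We obtain
\[
1-2\delta\le\val(F)+(|F|+1)\delta/L,
\]
which is the first bound. For linear codes, the linear part of Lemma \ref{lem:robust} gives the second.

Finally, let $F$ be a single input $a$ and let $L=1$. The bracket in \eqref{eq:input} is at most the bracket in \eqref{eq:key}, and $H(O|Q)\le H(Z_a|Q)$. These two inequalities then give $1-2\delta\le w$.
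\end{proof}

\begin{theorem}[Converse]\label{thm:code}
The network $\G(F,L)$ satisfies
\[
\mu-C\le\frac{1-\val(F)}2 .
\]
This holds even if $v$ is the only node that generates randomness.
\end{theorem}

\begin{proof}
Let $n$ be large and even, with every $nw_a$ an integer. Choose $2^k$ rows with distinct outputs from an $n$-table for $F$, where $k\le n$ is even and $k=n\val(F)-o(n)$. Identify their outputs with the strings of $k$ bits. The node $v$ picks one of these rows uniformly. Call its output $K$. Use this row in every copy of $F$, and put $z_{\hat o_\ell}=K$ for all $\ell$. Each entry is determined by the inputs of $F$, so it can be written with $nM$ bits. An input entry needs only $nw_a$ bits.

The source sends $nm_a$ fresh message bits $S_a$ to each $d_a$. We arrange, in the order of the gates, that $x_a$ learns $z_a$ and that $t$ receives $S_a$.
\begin{itemize}
\item At an input of weight $c/m$, the entry $z_a$ is routed from $v$ to $x_a$. Each link $f_{a,i}\to g_{a,i}$ has room for $n-nc/m$ message bits as well. The other $nc/m$ bits intended for $y_{a,i}$ take the bypass, which carries $nc$ bits in total.
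\item At a join, $x_a$ computes $z_a$ from the entries of its predecessors.
\item At a meet, $f_a$ computes $z_a$ from $z_{a'}$ and sends $S_a\oplus z_a$. The node $y_a$ computes $z_a$ from $z_{a''}$ and recovers $S_a$. The node $x_a$ receives $S_a$ from $d_a$ and recovers $z_a$.
\end{itemize}
Thus $q$ obtains $K$.

Let $\rho=(n-k)/2$. The node $v$ draws an independent uniform key $K'$ of $\rho$ bits. It sends $(K,K')$ to $p$ and $K'$ to $y_0$. The source sends further message blocks $X_1$ and $X_2$, of $k$ and $\rho$ bits, to $p$. The tapped link carries $(X_1\oplus K,X_2\oplus K')$, which is independent of the whole message.

The node $d_0$ diverts $\rho$ of its $n$ bits to $q$, and $y_0$ forwards $K'$ in their place. The node $q$ sends $X_1$, $X_2\oplus K'$ and the diverted bits, which make $k+2\rho=n$ bits. The sink recovers the whole message. The rate is
\[
\mu_0+\frac{k+\rho}{n}=\mu-\frac{1-k/n}{2},
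\]
and $k/n\to\val(F)$.
\end{proof}

For a rational polymatroid $h$ with $h(\N)=1$ and an integer $j\ge1$, let $F$ be the $j$-fold composition of $F_h$ with itself. Define $\G_{h,j}=\G\bigl(F,j(|F|+1)\bigr)$. This unit network can be computed from $h$ and $j$.

\begin{theorem}\label{thm:main}
If $h$ is almost entropic, then $\G_{h,j}$ has loss zero for every $j$. Otherwise its loss is positive for every $j$ and tends to $1/2$ as $j\to\infty$. If $h$ violates \eqref{eq:ingleton}, then $\mu-C_\lin$ tends to $1/2$.
\end{theorem}

\begin{proof}
Put $\lambda=\val(F_h)$. Lemma \ref{lem:product} and Theorems \ref{thm:outer} and \ref{thm:code} give
\begin{equation}\label{eq:sandwich}
\frac{1-\lambda^j}{2+1/j}\le\Delta\le\frac{1-\lambda^j}{2}.
\end{equation}
The lower bound also holds for $\mu-C_\lin$, with $\val_\lin(F_h)$ in place of $\lambda$. Since $\Delta<1$, Corollary \ref{cor:gap} gives $\mu-C_\lin\le1/2$. Now apply Lemma \ref{lem:h}.
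\end{proof}

\section{Implications and conclusion}\label{sec:implications}

Chan and Grant \cite{CG08} concluded that secure multicast has non-polyhedral capacity regions, loose LP bounds and suboptimal linear codes. All three effects occur with one sink and one known tap. In unit networks, the last two come arbitrarily close to the full width of the interval in Theorem \ref{thm:half}.

Here the \emph{LP bound} \cite{Yeung} is the largest value of $f(X)$ over polymatroids $f$ on the symbols $X$, $\Omega_u$ and $W_e$. The constraints are $f(W_e)\le\omega_e$, together with the entropy equalities that express independence, encoding, zero-error decoding and perfect secrecy.

\begin{corollary}\label{cor:all}
The following hold for unit networks with one source, one sink and one known tapped link.
\begin{enumerate}
\item A rational number is the loss of some network if and only if it lies in $[0,1/2]\cup\{1\}$.
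\item No algorithm decides whether $C=\mu$.
\item For every $\eta>0$, some network has $C=\mu$ and $C_\lin<\mu-1/2+\eta$.
\item For every $\eta>0$, some network has LP bound $\mu$ and $C<\mu-1/2+\eta$.
\item The capacity can be estimated within $1/4$ in polynomial time. Suppose that some algorithm, of any running time, estimates it within a fixed constant less than $1/4$. Then there is an algorithm which, given a rational polymatroid $h$ with $h(\N)=1$ and a rational $d>0$, distinguishes $h\in\bar\Gamma_N^*$ from $h$ being at distance at least $d$ from $\bar\Gamma^*_N$.
\end{enumerate}
If real capacities are allowed, there is a fixed graph with one source, one sink and one known tapped link whose set of achievable rate-capacity tuples is not polyhedral.
\end{corollary}

\begin{proof}
1) Necessity is Corollary \ref{cor:gap}. A network consisting of the tapped link alone has loss $1$. A single input of weight $w$ has value $w$, so by Theorems \ref{thm:outer} and \ref{thm:code} its network with $L=1$ has loss exactly $(1-w)/2$.

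2) No algorithm decides, given $N$ and an integer vector, whether the vector lies in $\bar\Gamma^*_N$ \cite[Theorem 1]{Yashfe}. The zero vector and vectors that are not polymatroids are easily recognized. Any other vector can be scaled to a polymatroid $h$ with $h(\N)=1$. Apply Theorem \ref{thm:main} with $j=1$.

3) We use the example of \cite{MS}. Let $V_3,V_4$ be independent uniform bits, and let $V_1,V_2$ be their minimum and maximum. The right side of \eqref{eq:ingleton} is zero and the left side is positive. The cone $\bar\Gamma_4^*$ has full dimension, since it contains the $15$ linearly independent functions $\alpha\mapsto\min(1,|\alpha\cap\beta|)$ with $\beta\neq\emptyset$. Its rational points are therefore dense in it, and one of them violates \eqref{eq:ingleton}. Normalize this point and apply Theorem \ref{thm:main}.

4) Some rational polymatroid $h$ with $h(\N)=1$ is not almost entropic \cite{ZY}. The LP bound never exceeds $\mu$, because the min-cut bound uses only Shannon inequalities. By Theorem \ref{thm:main}, it suffices to find a feasible polymatroid for $\G_{h,j}$ with $f(X)=\mu$. We use the fact that every integer polymatroid is the rank function of a family of subsets of a matroid \cite{Helgason}.

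Call a rational polymatroid on the gates of a circuit a \emph{model} if each input has rank $w_a$, the output has rank $1$, each join is spanned by its predecessors together, and each meet is spanned by either predecessor. To obtain a model of $F_h$, represent an integer multiple of $h$ by subsets $V_i$ of a matroid, and write $V_\alpha$ for their unions. Assign $V_\alpha$ to $A_\alpha$. Assign to $B_\alpha$ a set that completes a basis of $V_\alpha$ to a basis of $V_\N$. Assign $V_i$ and $V_\N$ to the other gates as in Lemma \ref{lem:h}, and rescale.

Models can be composed by the usual gluing along one element. Let $f_1,f_2$ be polymatroids on sets $\set E_1,\set E_2$ with $\set E_1\cap\set E_2=\{a\}$ and $f_1(a)=f_2(a)$. Then
\[
f(\set Z)=\min_{\set Z'\supseteq\set Z}\bigl[f_1(\set Z'\cap\set E_1)+f_2(\set Z'\cap\set E_2)-f_1(\set Z'\cap\{a\})\bigr]
\]
is a polymatroid, because the expression in brackets is submodular and nonnegative. It extends both $f_1$ and $f_2$. Gluing a model of $F'$, scaled by $w_a$, to each input $a$ of a model of $F$ gives a model of $F\circ F'$. So the circuit defining $\G_{h,j}$ has a model.

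Multiply this model by an integer $n$ that clears its denominators, and represent it in a matroid. Let $z_a$ be a basis of the subset representing $a$. Let $\Omega_v$ be the ground set of this matroid, and let the other $\Omega_u$ be empty. Now run the code of Theorem \ref{thm:code} with $k=n$ and $\rho=0$, using matroid elements in place of bits. The $n\mu$ message bits are new coloops. The sum of a message bit and an element of $z_a$ is a new element placed freely on the line through them, so that any two of the three span the third.

Every node then sends elements spanned by its inputs, the capacities are respected, and the inputs of the sink span $X$. The set $W_b$ has $n$ elements, and
\[
\operatorname{rank}(X\cup W_b)=\operatorname{rank}(X\cup K)=\operatorname{rank}(X)+n .
\]
This gives the secrecy equality. Dividing all ranks by $n$ yields the required polymatroid.

5) The midpoint of the interval in Theorem \ref{thm:half} is within $1/4$ of $C$. An estimate within $1/4-\eta$, for a fixed rational $\eta>0$, distinguishes $\Delta=0$ from $\Delta>1/2-2\eta$. Choose $j$ so that $(1-(1-d)^j)/(2+1/j)>1/2-2\eta$, where we may assume $d\le1$. By Lemma \ref{lem:h} and \eqref{eq:sandwich}, the estimate for $\G_{h,j}$ separates the two cases.

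For the last assertion, take $N=4$, $F=F_h$ and $L=1$, so that $M=15$. Replace each input subnetwork by a single link $v\to x_a$ of real capacity $w_a$, and put $m_a=0$. The proofs of Theorems \ref{thm:outer} and \ref{thm:code} still apply, since this link enforces $H(Z_a|Q)\le nw_a$ and can carry $z_a$. The graph and $\mu$ no longer depend on $h$, and the capacities are affine in $h$. For a polymatroid with $h(\N)=1$, the rate $\mu$ is achievable exactly when $h\in\bar\Gamma^*_4$. This cone is not polyhedral \cite{Matus}, so neither is the set of achievable tuples.
\end{proof}

For one known tap in a unit network, the boundary between the easy and the hard part of the problem thus lies at one half. Flows decide whether the tapped link is useful, and when it is, a two round linear code recovers half of it. No larger fraction can be guaranteed, and whether all of it can be recovered is undecidable.

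We have not determined which irrational numbers occur as losses. Nor does the proof of Theorem \ref{thm:half} extend directly to several tapped links, since the ciphertext on one of them may be relayed over another. It would be interesting to know whether a fixed fraction of the possible gain can still be found by flows when the number of known taps is fixed.

\end{document}
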